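# Exact Loss Barriers Between Families of Minima in Two-Layer ReLU Neural Networks: The Role of Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the loss must rise on the way from one minimum to another when a two-layer ReLU network is fitted, under Gaussian inputs, to an orthonormal target of the same width $d$. Minimizing over all continuous paths, we find that the barrier between two global minima is governed by the *parity* of the permutation relating them. It equals $0.01401\ldots+O(1/d)$ for even permutations and $0.04542\ldots+O(1/d)$ for odd ones. Both constants have closed forms, and both persist for nearly orthonormal targets. We also determine the barriers between the minima in the seven families of Arjevani and Field. All of these minima, global or spurious, have the same depth to order $O(d^{-1/2})$. For the families of high loss, this follows from an approximate symmetry which lifts the bottom of the landscape by $\frac12-\frac1\pi$.

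---

Why local search succeeds on the nonconvex losses of neural networks is still poorly understood. In a few tractable models much is now known about individual minima: where they lie, what their loss is, and how the loss curves around them. This information is local. It does not say how far the loss must rise before a minimum can be left, since that depends on all paths in parameter space at once. We compute this quantity for a standard model.

We consider the student–teacher loss
$$
\mathcal L(W,\alpha)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I)}\Big[\Big(\sum_{i=1}^d\alpha_i\varphi(\langle w_i,x\rangle)-\sum_{i=1}^d\varphi(\langle v_i,x\rangle)\Big)^2\Big],\tag{1}
$$
where $\varphi(z)=\max\{0,z\}$, and $w_i,v_i$ are the rows of $W,V$. Both layers are trainable, with no sign constraints. Except in Section 3, $x\in\mathbb R^d$ and $V=I_d$. The *barrier* between two points $\theta,\theta'$ of parameter space is
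$$
h(\theta,\theta')=\inf\Big\{\max_t\mathcal L(\theta_t)\;:\;(\theta_t)\text{ is a continuous path from }\theta\text{ to }\theta'\Big\}.
$$

Safran and Shamir [12] certified by computer that this model has spurious minima. Arjevani and Field [2] described seven infinite families of minima, six of them spurious, and found that their Hessian spectra agree up to $O(d^{-1/2})$. They remarked that some other measure of the size of a basin might still separate them. Later work examined arcs emanating from these minima [1], their fate when neurons are added [3], and their hierarchy of loss levels [9]. To our knowledge, none of the barriers between them has been determined.

The answers involve the constants
$$
\kappa=\frac\pi2-1,\qquad \delta=\frac\pi2+1-\sqrt2\Big(1+\frac\pi4\Big)=0.04586\ldots,\qquad b=2\delta-\frac{\delta^2}{\kappa}=0.08803\ldots,
$$
$$
h_+=\frac{b}{2\pi}=0.01401\ldots,\qquad h_-=\frac{\kappa}{4\pi}=\frac18-\frac1{4\pi}=0.04542\ldots
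$$
We establish the following.

- Below the loss $h_+$, the student neurons are matched one-to-one with the axes of the target neurons. This threshold does not depend on $d$ and is asymptotically sharp.
- As the loss level rises, permutation symmetry is restored in two stages: the alternating group at $h_+$, then the symmetric group at $h_-$. For every $d\ge3$, cycling three neurons is strictly cheaper than exchanging two.
- Every family of [2] has depth $h_++O(d^{-1/2})$. Climbing by this amount suffices to get all the way to a global minimum.
- The two levels survive perturbations of the target which destroy its symmetry.

Sections 1–3 state the results and relate them to earlier work. Section 4 outlines the method. Complete proofs are in the appendices.

## 1 Symmetry restoration in two-layer ReLU networks

The loss is invariant under $(W,\alpha)\mapsto(P_\sigma WP_\tau^\top,P_\sigma\alpha)$ for permutation matrices $P_\sigma,P_\tau$. It is also invariant under the rescalings $(w_i,\alpha_i)\mapsto(cw_i,\alpha_i/c)$, $c>0$. Each point $(P_\sigma,\mathbf 1)$ is a global minimum. At what loss level do these $d!$ points become connected?

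Most results on connectivity bound barriers from above, for networks which are wide or tolerate the removal of neurons [6, 10]. A single spare neuron connects the permuted global minima at zero loss [14]. Without spare neurons, Brea et al. [4] connect them through *permutation points*, where two neurons collide, and show that every permutation can be carried out at the loss of one such point. In the other direction, Venturi et al. [15] produce barriers for adversarial distributions. Nguyen [11] uses the sign of a determinant to disconnect a set of global minima, an idea we use in quantitative form.

Our starting point is a description of the low-loss region. For a signed permutation matrix $Q$ with rows $q_i$, define the *cell*
$$
\mathcal C_Q=\{(W,\alpha):\ \alpha_i>0,\ w_i\neq0,\ \angle(w_i,q_i)<\pi/4\ \text{ for all } i\}.
$$
The $2^dd!$ cells are open and pairwise disjoint.

**Theorem 1.** *Let $d\ge2$. Every point with $\mathcal L<h_+$ lies in a cell $\mathcal C_Q$ and satisfies $\sum_i|\alpha_iw_i-q_i|^2\le(2\pi/\delta)\mathcal L$. There are points outside all cells with $\mathcal L=h_++O(1/d)$.*

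Earlier recovery guarantees, such as [17], cover more general targets and wider students, but require the loss to be polynomially small in the problem parameters.

Write $h(\sigma)$ for the barrier between $(I_d,\mathbf 1)$ and $(P_\sigma,\mathbf 1)$.

**Theorem 2.** *Let $\sigma$ be an even permutation other than the identity, and let $\tau$ be an odd permutation.*

1. *For every $d\ge3$,* $\quad h_+\le h(\sigma)<0.03<h_-\le h(\tau)$.
2. *For every $d\ge5$, $h(\sigma)$ does not depend on $\sigma$, and $h(\tau)$ does not depend on $\tau$.*
3. *As $d\to\infty$,* $\quad h(\sigma)=h_++O(1/d)$ *and* $h(\tau)=h_-+O(1/d)$.

For $d\geq5$ and loss levels strictly between the two barriers, the $d!$ global minima therefore occupy exactly two path components of the sublevel set.

**Collisions are not optimal.** At a permutation point $W$ is singular, and we show that this forces $\mathcal L\ge h_-$. A path through a collision thus overshoots the even barrier by a factor of about $3.24$ in high dimension. The cheaper route keeps the neurons nearly orthogonal and turns two of them at a time through a right angle.

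## 2 Barriers between families of spurious minima

We use only coarse information about the families of [2]. The names of the two types follow [3]. Throughout, $\|\cdot\|$ is the Frobenius norm and $J=\mathbf 1\mathbf 1^\top$.

Fix $p\ge0$. Consider critical points $(\Sigma+E,\mathbf 1)$, one for each large $d$, where $\Sigma$ is a diagonal sign matrix and the entries of $E$ are uniformly $O(1/d)$. Such a family is of

- *type II* if $\Sigma$ has $p$ minus signs, $\|E\|\to0$, and $\mathcal L=O(1/d)$;
- *type I* if $\Sigma$ has $p$ plus signs, $\|E-\frac2dJ\|\to0$, and $\mathcal L=\frac12-\frac1\pi+O(d^{-1/2})$.

Theorem 1 of [2] provides families of minima of type II with $p=0,1,2,3$, the first being global, and of type I with $p=0,1,2$.

A *copy* of a family member is obtained by permuting its rows and columns and rescaling its neurons. The *label* of the copy is the correspondingly permuted matrix $\Sigma$. The *depth* of a minimum $\xi$ is
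$$
\inf\{h(\xi,\theta):\ \mathcal L(\theta)\le\mathcal L(\xi),\ \theta\text{ not a rescaling of }\xi\}-\mathcal L(\xi).
$$
This adapts the notion used in simulated annealing [8] so that it also covers global minima.

**Theorem 3.** *Fix two families, possibly equal. Let $\xi,\xi'$ be copies of their members in dimension $d$, with labels $Q\ne Q'$. Uniformly over the copies, the barrier is as follows.*

| Pair | $h(\xi,\xi')$ |
|---|---|
| both of type II, $\det Q=\det Q'$ | $h_++O(1/d)$ |
| both of type II, $\det Q\ne\det Q'$ | $h_-+O(1/d)$ |
| at least one of type I | $\frac12-\frac1\pi+h_++O(d^{-1/2})$ |

*Moreover, every family of either type has depth $h_++O(d^{-1/2})$.*

**Depth does not detect spurious minima.** The coincidence of Hessian spectra found in [2] thus has a global counterpart. To leading order, a minimum of loss $0$ and a minimum of loss $0.18$ lie in equally deep wells. This depth stays bounded as $d$ grows. A type I minimum has almost all of its neurons reversed, yet they can all be corrected without climbing more than $h_++o(1)$ above the initial loss.

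**A mirror image of the low-loss region.** The matrix $\Omega=\frac2dJ-I_d$ is an orthogonal involution which fixes $\mathbf 1$. We prove that
$$
\mathcal L(W\Omega,\alpha)=\mathcal L(W,\alpha)+\frac12-\frac1\pi+O(d^{-1/2})
$$
throughout the well of each type II minimum, up to and including its rim (Lemma 7). The type I minima lie in the images of such wells, which explains why the depths agree.

## 3 Nearly orthonormal targets

Only part 2 of Theorem 2 depends in an essential way on the exact symmetry of the target. We now allow $n\ge d$ inputs, so that $W$ and $V$ are $d\times n$ matrices.

**Theorem 4.** *For every $\varepsilon>0$ there are $\rho>0$ and $d_0$ with the following property. Let $n\ge d\ge d_0$, and let $V$ have unit rows with $\|VV^\top-I_d\|_{\rm op}\le\rho$. Then the barrier between $(V,\mathbf 1)$ and $(P_\sigma V,\mathbf 1)$ is within $\varepsilon$ of $h_+$ for every even $\sigma$ other than the identity, and within $\varepsilon$ of $h_-$ for every odd $\sigma$.*

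If the target neurons are independent and uniform on the sphere, then $\|VV^\top-I_d\|_{\rm op}=O(\sqrt{d/n})$ with high probability [16]. The same two levels therefore govern random targets when $d\to\infty$ and $n/d\to\infty$.

## 4 A Hermite-based variational framework

We expand the loss in Hermite degrees, as in [7]. Let $u_i=w_i/|w_i|$ be the *direction* of neuron $i$, let $a_i=\alpha_i|w_i|$ be its *mass*, and put $t_{ij}=\langle u_i,u_j\rangle$. If $w_i=0$, then $u_i$ is an arbitrary unit vector.

For unit vectors $u,v$ with inner product $t$, the arc-cosine formula [5] reads
$$
2\pi\,\mathbb E[\varphi(\langle u,x\rangle)\varphi(\langle v,x\rangle)]=1+\frac\pi2t+H(t),\qquad H(t)=\sqrt{1-t^2}+t\arcsin t-1=\sum_{m\ge1}\kappa_mt^{2m}.
$$
Since $H'=\arcsin$, all $\kappa_m$ are positive, $\kappa_1=\frac12$, $\kappa_2=\frac1{24}$, $\sum\kappa_m=\kappa$ and $\sum m\kappa_m<\infty$. The function $K(t)=H(t)-t^2/2$ is even, convex and nonnegative, with $K(1)=\kappa-\frac12$ and $K'(1)=\kappa$.

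Put $\mu=\sum_ia_i-d$ and $\lambda=\sum_ia_iu_i-\mathbf 1$. Then
$$
\mathcal E:=4\pi\mathcal L=\mu^2+\frac\pi2|\lambda|^2+F,\qquad F=\sum_{m\ge1}\kappa_m\|T_m\|^2,\qquad T_m=\sum_ia_iu_i^{\otimes2m}-\sum_le_l^{\otimes2m}.\tag{2}
$$
In these units $h_+$, $h_-$ and $\frac12-\frac1\pi$ become $2b$, $\kappa$ and $4\kappa$. Expanding the square gives
$$
\|T_m\|^2=\sum_i\big[(1-a_i)^2+2a_iD_m(u_i)\big]+\sum_{i\ne j}a_ia_jt_{ij}^{2m},\qquad D_m(u)=1-\sum_l\langle u,e_l\rangle^{2m}.\tag{3}
$$
Summing over $m$, with $D(u)=\sum_m\kappa_mD_m(u)=K(1)-\sum_lK(\langle u,e_l\rangle)$,
$$
F=\sum_ir_i+\sum_{i\ne j}a_ia_jH(t_{ij}),\qquad r_i=\kappa(1-a_i)^2+2a_iD(u_i).\tag{4}
$$

When the masses are positive, every term of (4) is nonnegative. The first sum attracts each neuron to the coordinate axes, and the second keeps the neurons orthogonal. A neuron at $45^\circ$ from the nearest axis pays at least $b$. The main inequality shows that the other neurons together pay at least $b$ as well, however they adjust (Appendix A).

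For the upper bounds, we move two neurons along a path which is optimal for $F$. The other neurons cancel $\mu$ and $\lambda$ through a collective correction of rank at most two (Appendix B). The mirror map preserves everything in (2) and (4) except the terms $D(u_i)$, whose total change is nearly constant (Appendix C).

All our paths have $\alpha\ge0$, so the output weights can be absorbed into the rows. The theorems therefore hold also when the second layer is frozen at $\mathbf 1$.

## 5 Conclusion

To leading order, the minima of [2] merge at just three loss levels: $h_+$, $h_-$ and $\frac12-\frac1\pi+h_+$. The gap between the first two reflects an invariant which local analysis does not see, the orientation of the frame of student neurons.

Barriers measure only the rise in loss, and we make no claim about the time a stochastic method needs to find these paths. We have also not determined whether $h_++o(1)$ bounds the depth of every local minimum of (1).

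## A Lower bounds

Direct evaluation gives
$$
\delta=K(1)-2K(1/\sqrt2)=\sum_m\kappa_m(1-2^{1-m}),\qquad b=\min_a\{\kappa(1-a)^2+2a\delta\}.\tag{5}
$$
The minimum is attained at $a_*=1-\delta/\kappa$.

**Lemma 1.** *Let $u$ be a unit vector, and let $\psi$ be its angle to the nearest $q\in\{\pm e_1,\dots,\pm e_d\}$.*

*(a) If $\psi\le\pi/4$, then $D(u)\ge\delta\sin^22\psi$. If $\psi\ge\pi/4$, then $D(u)\ge\delta$. If $u$ has at most two nonzero coordinates, then $D(u)\le\delta$.*

*(b) If $\psi\le\pi/4$ and $a\ge0$, then $2\delta|au-q|^2\le\kappa(1-a)^2+2aD(u)\le\kappa|au-q|^2$.*

*Proof.* (a) With $s=\sin^2\psi$, convexity gives
$$
D_m(u)\ge1-s^m-(1-s)^m=s(1-s)\sum_{l=0}^{m-2}\big(s^l+(1-s)^l\big)\ge4s(1-s)(1-2^{1-m}).
$$
If $\psi\ge\pi/4$, all squared coordinates are at most $\frac12$, so $D_m(u)\ge1-2^{1-m}$. If $u$ has at most two nonzero coordinates, then $D_m(u)=1-s^m-(1-s)^m\le1-2^{1-m}$. In each case, sum over $m$ using (5).

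(b) We have $|au-q|^2=(1-a)^2+a|u-q|^2$. The lower bound follows from (a), from $\kappa\ge2\delta$, and from $\sin^22\psi\ge2\sin^2\psi\ge|u-q|^2$. The upper bound follows from $D(u)\le K(1)-K(\cos\psi)\le\kappa(1-\cos\psi)$. ∎

**Lemma 2.** *For $\chi,\psi\in[0,\pi/4]$, we have $\sin^22\psi+4\sin^2\big((\chi-\psi)_+\big)\ge2\sin^2\chi$.*

*Proof.* If $\psi\ge\chi$, use $\sin^22\psi\ge2\sin^2\psi$. Otherwise put $x=\cos2\chi$, $y=\cos2\psi$ and $s=\sin(\chi-\psi)$. The claim is $y^2-x\le4s^2$, and we have $y-x=2s\sin(\chi+\psi)$.

If $y\le\frac12$, then $y^2-x\le(y-x)^2\le4s^2$. If $y>\frac12$, use
$$
\sin(\chi+\psi)\le\sqrt{1-y^2}+ys,\qquad 2s\sqrt{1-y^2}\le y(1-y)+s^2\frac{1+y}{y}.
$$
These give $y^2-x=(y-x)-y(1-y)\le s^2(1+1/y+2y)\le4s^2$. ∎

**Proposition 3.** *If $F(\theta)<2b$, then $\theta$ lies in a cell, and $0.44<a_i<1.56$ for all $i$.*

*Proof.* Suppose some $a_i\le0$, and take a unit vector $y$ orthogonal to all $u_j$, $j\ne i$. Then $y^\top T_1y\le-1$, so $F\ge\frac12>2b$. Hence all masses are positive and all terms of (4) are nonnegative. From $\kappa(1-a_i)^2<2b$ we get the stated range, and in particular $a_i>8\delta$. Each unordered pair $\{i,j\}$ contributes at least $a_ia_jt_{ij}^2$ to (4).

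Let $\psi_i$ be the angle from $u_i$ to the nearest coordinate axis. Call neuron $i$ *attached* to that axis if $\psi_i<\pi/4$, and *free* otherwise. A free neuron has $r_i\ge b$ by Lemma 1 and (5), so at most one neuron is free.

Suppose $i\ne j$ are attached to the same axis. Then
$$
2|t_{ij}|\ge2\cos(\psi_i+\psi_j)\ge\cos2\psi_i+\cos2\psi_j,
$$
and both cosines on the right are positive. Since the masses exceed $8\delta$,
$$
a_ia_jt_{ij}^2\ge2\delta\,(a_i\cos^22\psi_i+a_j\cos^22\psi_j).
$$
Lemma 1 and (5) now give $r_i+r_j+a_ia_jt_{ij}^2\ge2b$, a contradiction. Attached neurons therefore have distinct axes.

It remains to exclude a single free neuron. Relabel so that neuron 1 is free and each neuron $j\ge2$ is attached to axis $j$. Write $|\langle u_1,e_j\rangle|=\sin\chi_j$. Since neuron 1 is free, $\chi_j\le\pi/4$ and $\sum_{j\ge2}2\sin^2\chi_j\ge1$.

The triangle inequality for angles between lines gives $|t_{1j}|\ge\sin((\chi_j-\psi_j)_+)$. By Lemmas 1 and 2,
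$$
\begin{aligned}
r_j+a_1a_jt_{1j}^2&\ge\kappa(1-a_j)^2+2a_j\delta\,(\sin^22\psi_j+4t_{1j}^2)\\
&\ge2\sin^2\chi_j\,\big[\kappa(1-a_j)^2+2a_j\delta\big]\ \ge\ 2b\sin^2\chi_j .
\end{aligned}
$$
Summing over $j\ge2$ and adding $r_1\ge b$ gives $F\ge2b$, a contradiction. ∎

**Lemma 4.** *If $\det W=0$, then $\|T_m\|^2\ge1$ for all $m$ and all $\alpha$. In particular $F\ge\kappa$.*

*Proof.* Let $P$ be the orthogonal projection onto a hyperplane containing the rows of $W$. The student tensor lies in the range of the projection $P^{\otimes2m}$. Hence
$$
\|T_m\|^2\ge d-\Big\|P^{\otimes2m}\sum_le_l^{\otimes2m}\Big\|^2=d-\sum_{j,l}P_{jl}^{2m}\ge d-\sum_{j,l}P_{jl}^2=1.\qquad∎
$$

## B Construction of paths

### B.1 The collective correction

Call $(Q,\gamma)$ a *frame* if $Q$ is obtained from a signed permutation matrix by rotating two rows within their span, and $\gamma\in[0,1]^d$ equals 1 outside these two rows. Put
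$$
\Phi(N)=\kappa\|N\|^2+\tfrac12\|N+N^\top+NN^\top\|^2 .
$$

**Lemma 5.** *Let $(Q,\gamma)$ be a frame. If $\nu-1$ and all entries of $N$ are $O(1/d)$, then*
$$
F\big(Q(I+N),\nu\gamma\big)\le F(Q,\gamma)+\Phi(N)+O(1/d).
$$

*Proof.* Put $W=Q(I+N)$ and $G=N+N^\top+NN^\top$, so that $WW^\top=I+QGQ^\top$. Each row of $Q$ has at most two nonzero entries. Thus $QN$ and $QGQ^\top$ have entries $O(1/d)$, which gives $|w_i|=1+O(1/d)$ and $t_{ij}=O(1/d)$ for $i\neq j$. The second sum in (4) is therefore at most $\frac12\|G\|^2+O(1/d)$.

By Lemma 1(b), the $d-2$ ordinary rows contribute at most
$$
\kappa\|\nu(I+N)-I\|^2=\kappa\|N\|^2+O(1/d)
$$
to the first sum. For the other two rows, $a_i-\gamma_i$ and the entries of $u_i-q_i$ are $O(1/d)$. Since $K$ is Lipschitz and nonnegative, $D(u_i)\le D(q_i)+O(1/d)$. These rows contribute at most $F(Q,\gamma)+O(1/d)$. ∎

Given a frame, put $z=Q^\top\gamma$ and $c=\langle z,\mathbf 1\rangle/d\in[-1,1]$. Define
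$$
N=\frac1d\Big[z(\mathbf 1-z)^\top-\frac12(\mathbf 1-cz)\mathbf 1^\top\Big],\qquad\Theta(Q,\gamma)=\big(Q(I+N),\nu\gamma\big),\tag{6}
$$
with $\nu$ chosen so that $\mu=0$. For large $d$ the map $\Theta$ is continuous, and it fixes each $(P_\sigma,\mathbf 1)$.

**Lemma 6.** *Uniformly over frames, $\mathcal E(\Theta(Q,\gamma))\le F(Q,\gamma)+g(c)+O(1/d)$, where*
$$
g(c)=2\kappa(1-c)+\frac\pi8(1-c^2)+\frac9{32}(1-c^2)^2\le4\kappa .
$$

*Proof.* The entries of $z$ are bounded and $|z|^2=d+O(1)$. Hence $\nu-1$ and the entries of $N$ are $O(1/d)$. Moreover $N^\top z=\mathbf 1-z+O(1/d)$ entrywise, so $\lambda=\nu(z+N^\top z)-\mathbf 1$ satisfies $|\lambda|^2=O(1/d)$. By Lemma 5, it remains to compute $\Phi(N)$.

Rescaling $z$ to length $\sqrt d$ changes $c$ by $O(1/d)$, and changes $N$ by $O(1/d)$ in Frobenius norm. After this rescaling, write $\mathbf 1/\sqrt d=c\,z/\sqrt d+sy$, where $y\perp z$ is a unit vector and $s^2=1-c^2$. In the basis $(z/\sqrt d,y)$,
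$$
I+N=\begin{pmatrix}c&s\\-sc/2&1-s^2/2\end{pmatrix},\qquad N+N^\top+NN^\top=\begin{pmatrix}0&s/2\\s/2&-3s^2/4\end{pmatrix},
$$
and $N$ vanishes on the orthogonal complement. Thus
$$
\Phi(N)=\kappa\Big(2-2c+\frac{s^2}4\Big)+\frac{s^2}4+\frac{9s^4}{32}=g(c).
$$
Finally, $(1-c)^2(1+c)\le32/27$ on $[-1,1]$, so
$$
4\kappa-g(c)=(1+c)\Big[2\kappa-\frac\pi8(1-c)-\frac9{32}(1-c)^2(1+c)\Big]\ge(1+c)\Big[\frac{3\pi}4-\frac73\Big]\ge0.\qquad∎
$$

### B.2 Two moves

For a signed permutation matrix $Q$, write $\Theta_Q=\Theta(Q,\mathbf 1)$. We join these points by applying $\Theta$ to the following paths of frames.

*Quarter turn.* Lower $\gamma_i$ and $\gamma_j$ to $a_*$, rotate $(q_i,q_j)$ to $(q_j,-q_i)$, and restore the two weights. By Lemma 1(a) and (5), $F(Q,\gamma)\le2b$ throughout. This move preserves $\det Q$ and changes the sign of one coordinate of $z$, which we may choose.

*Reversal.* Lower $\gamma_i$ to $0$, replace $q_i$ by $-q_i$, and restore $\gamma_i$. Here $F(Q,\gamma)\le\kappa$. When $\gamma_i=0$, the replacement changes $\Theta$ only in the row $w_i$, whose output weight is zero. It can thus be made continuously at constant loss.

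Suppose $Q$ has $p$ minus signs. Then $p$ quarter turns lead to a permutation matrix $P$ with $\det P=\det Q$. Along the way $1-c=O((p+1)/d)$. Lemma 6 gives, with absolute constants,
$$
4\pi\,h\big(\Theta_Q,(P,\mathbf 1)\big)\le2b+\min\{4\kappa,\ Cp/d\}+O(1/d).\tag{7}
$$

### B.3 Proof of Theorems 1 and 2

For $\ell\ge0$, let $\Gamma_\ell=\{\sigma:h(\sigma)\le\ell\}$. Paths can be permuted by rows and concatenated, so $\Gamma_\ell$ is a subgroup of $S_d$. Invariance under simultaneous row and column permutations makes it normal. For $d\ge5$ it is therefore trivial, $A_d$ or $S_d$. This proves part 2 of Theorem 2.

A path joining two different cells must leave the union of the cells. Proposition 3 thus gives $h(\sigma)\ge h_+$. A path from $I_d$ to $P_\tau$ contains a singular matrix, so Lemma 4 gives $h(\tau)\ge h_-$.

To complete part 1 it suffices to treat a 3-cycle, since these generate $A_d$. Take $\alpha=\mathbf 1$ and $W=R_t\oplus I_{d-3}$, where $R_t$ is the rotation by $t\in[0,2\pi/3]$ about $(1,1,1)$. Then $\mu$, $\lambda$ and all $t_{ij}$ with $i\neq j$ vanish. Each row of $R_t$ has the entries $\frac13+\frac23\cos(t+2\pi l/3)$, $l=0,1,2$, and one of them is at least $\frac23$. Hence
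$$
\mathcal L\le\frac6{4\pi}\Big(K(1)-\frac1{24}\Big(\frac23\Big)^4\Big)<0.0299 .
$$

For part 3, two quarter turns produce a 3-cycle:
$$
(q_1,q_2,q_3)\to(q_2,-q_1,q_3)\to(q_2,q_3,q_1).
$$
A quarter turn followed by a reversal produces a transposition. On both paths $g(c)=O(1/d)$. Since $2b<\kappa$, Lemma 6 gives the required upper bounds.

The first assertion of Theorem 1 follows from Proposition 3 and Lemma 1(b). The second holds because the path just constructed for a 3-cycle leaves the union of the cells. ∎

## C The mirror map and the spurious minima

For $\theta=(W,\alpha)$, put $\theta^*=(W\Omega,\alpha)$. This involution commutes with permutations and rescalings.

**Lemma 7.** *Suppose $Q$ has $p$ minus signs, $\theta\in\mathcal C_Q$ and $\mathcal E(\theta)\le3$. Then*
$$
\mathcal E(\theta^*)=\mathcal E(\theta)+4\kappa+O\big(\sqrt{(p+1)/d}\big).
$$

*Proof.* We may assume $q_i=s_ie_i$ with $s_i=\pm1$. Since $\Omega$ is orthogonal and fixes $\mathbf 1$, the quantities $a_i$, $t_{ij}$, $\mu$ and $|\lambda|$ are unchanged. Put $\eta_i=\langle u_i,\mathbf 1\rangle/d$. Then $|\eta_i|\le d^{-1/2}$ and $\Omega u_i=-(u_i-2\eta_i\mathbf 1)$, so
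$$
\mathcal E(\theta^*)-\mathcal E(\theta)=2\sum_ia_i\sum_l\big[K(u_{il})-K(u_{il}-2\eta_i)\big].\tag{8}
$$
Let $\varepsilon_i=|u_i-q_i|$. From $\mathcal E\le3$ and Lemma 1(b) we obtain $a_i\le C$ and $\sum_ia_i\varepsilon_i^2\le C$. We also obtain
$$
\sum_ia_i\eta_i^2=\frac{\mathbf 1^\top(I+T_1)\mathbf 1}{d^2}\le\frac Cd,\qquad\sum_ia_i\eta_i=1+\frac{\langle\lambda,\mathbf 1\rangle}d=1+O(d^{-1/2}).
$$

The derivative $K'$ is $\frac12$-Hölder on $[-1,1]$, and $|u_{ii}-s_i|=\varepsilon_i^2/2$. The term $l=i$ of the inner sum in (8) is therefore
$$
2\kappa s_i\eta_i+O\big(|\eta_i|\varepsilon_i+|\eta_i|^{3/2}\big).
$$
Since $|K'(t)|\le|t|^3$, the terms $l\ne i$ total $O(|\eta_i|\varepsilon_i^3+d\eta_i^4)$, which is absorbed in the same error.

By Hölder's inequality, $\sum_ia_i|\eta_i|\varepsilon_i$ and $\sum_ia_i|\eta_i|^{3/2}$ are both $O(d^{-1/2})$. By Cauchy–Schwarz, $\sum_ia_is_i\eta_i$ differs from $\sum_ia_i\eta_i$ by $O(\sqrt{p/d})$. Substituting in (8) proves the lemma. ∎

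**Proof of Theorem 3.** All estimates below are for $d\to\infty$. When treating a single copy $\xi$, we may assume by invariance that $\xi=(W,\mathbf 1)$, $W=Q+E$ and $Q=\Sigma$.

*Step 1: wells.* Put $\mathcal B_Q=\mathcal C_Q\cap\{\mathcal E<2b\}$. By Proposition 3, $\mathcal E=2b$ on the boundary of $\mathcal B_Q$. A point $\xi$ of type II lies in $\mathcal B_Q$, which we call its well.

Let $\xi$ be of type I. The matrix $W\Omega+Q=-E+\frac2dWJ$ has entries $O(1/d)$, and
$$
\|W\Omega+Q\|=\|W+Q\Omega\|=\|E+\tfrac2dQJ\|\to0 .
$$
Hence $\xi^*\in\mathcal C_{-Q}$, and $F(\xi^*)\to0$ by Lemma 5. Since $\mu$ and $|\lambda|$ are unchanged, $\mathcal E(\xi^*)\le4\kappa+o(1)<3$. Lemma 7, applied to $\xi^*$, now gives $\mathcal E(\xi^*)\to0$.

Thus $\xi$ lies in the mirror image $\mathcal B_{-Q}^*$, which we call its well. By Lemma 7 and continuity, $\mathcal E\ge4\kappa-o(1)$ in this well, and $\mathcal E=4\kappa+2b+O(d^{-1/2})$ on its boundary. For both types we have also shown that $\mu,|\lambda|\to0$ at $\xi$.

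*Step 2: lower bounds.* Wells of the same type with distinct labels are disjoint. A well of type I contains no point of type II, because the loss there is too large. Any path from $\xi$ to $\xi'$ must therefore cross the relevant boundary, which gives the first and third lower bounds.

For type II, $\|W-Q\|<1$, so $\det W$ has the sign of $\det Q$. Lemma 4 gives the second lower bound.

*Step 3: upper bounds.* We first record an observation. Consider a segment $W+t\Delta$, $0\le t\le1$, with $\alpha=\mathbf 1$, rows of norm $1+o(1)$, and $\|\Delta\|=o(1)$. Along it $\lambda$ is affine and $0\le\ddot\mu\le2\|\Delta\|^2$. Hence
$$
\mu,|\lambda|=o(1)\text{ at both ends}\quad\Longrightarrow\quad\mu,|\lambda|=o(1)\text{ on the segment.}\tag{9}
$$

Rescale $\Theta_Q$ so that $\alpha=\mathbf 1$, and join it to $\xi$ by a segment. Every matrix on the segment has the form $Q(I+N)$, where $N$ has entries $O(1/d)$. By (6) and the definition of the types, $N$ is within $o(1)$ of $0$ for type II, and of $-\frac2dJ$ for type I, in Frobenius norm.

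Now $\Phi(0)=0$ and $\Phi(-\frac2dJ)=4\kappa$, and $\Phi$ is Lipschitz on bounded sets, uniformly in $d$. Lemma 5 and (9) give $\mathcal E\le\mathcal E(\xi)+o(1)$ on the segment, which is below the levels claimed. Continue to a global minimum using (7), and do the same for $\xi'$. Joining the two global minima by Theorem 2 gives all three upper bounds.

*Step 4: depth.* Steps 2 and 3 give the upper bound on the depth. For the lower bound, let $\theta$ lie in the well of $\xi$ with $\mathcal E(\theta)\le\mathcal E(\xi)$. It suffices to show that $\theta$ is a rescaling of $\xi$. Rescale so that $\theta=(W+\Delta,\mathbf 1)$.

We have $\mathcal E(\theta)=o(1)$ for type II. For type I, Lemma 7 gives $\mathcal E(\theta^*)=o(1)$. By Lemma 1(b), both $W$ and $W+\Delta$ are within $o(1)$, in Frobenius norm, of the orthogonal matrix $Q$ (type II) or $-Q\Omega$ (type I). Let $U$ be the matrix with rows $u_i$. On the segment $W+t\Delta$ we then have
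$$
\max_i|w_i-q_i|=o(1),\qquad\sum_{i\ne j}t_{ij}^2=o(1),\qquad\|U\|_{\rm op}\le2,\qquad\mu=o(1),
$$
the last by (9). We bound the second derivative of each part of $\mathcal E$ along the segment.

The term $|\lambda|^2$ is convex. The second derivative of $\mu^2$ is at least $2\mu\ddot\mu\ge-o(1)\|\Delta\|^2$.

Next, $r_i=r(w_i)$, where $r(w)=\kappa(1+|w|^2)-|w|-2|w|\sum_lK(y_l)$ and $y=w/|w|$. With $\Pi=I-yy^\top$,
$$
\nabla^2r=2\kappa I-\frac1{|w|}\Big[\Big(1+2\sum_l\big(K(y_l)-y_lK'(y_l)\big)\Big)\Pi+2\sum_lK''(y_l)\,\Pi e_le_l^\top\Pi\Big].
$$
As $y\to\pm e_j$, the bracket tends to zero in operator norm, uniformly in $d$. For its first part, use $1+2(K(1)-K'(1))=0$ and $|K(t)-tK'(t)|\le t^2$. In its second part, $K''(y_j)|\Pi e_j|^2\le\sqrt{1-y_j^2}$, and the terms $l\neq j$ sum to a matrix of norm at most $\max_{l\ne j}K''(y_l)$. In particular the formula extends continuously to the axes, as in [13]. Thus $\sum_i\ddot r_i\ge(2\kappa-o(1))\|\Delta\|^2$.

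Finally, differentiate $\sum_{i\ne j}a_ia_jH(t_{ij})$ twice and discard the nonnegative terms $a_ia_jH''(t_{ij})\dot t_{ij}^2$. If $\Delta_i$ is the $i$th row of $\Delta$, then $|\dot a_i|,|\dot u_i|\le C|\Delta_i|$ and $|\ddot a_i|,|\ddot u_i|\le C|\Delta_i|^2$. The first and second derivatives of $UU^\top$ therefore have Frobenius norms at most $C\|\Delta\|$ and $C\|\Delta\|^2$. Since $H(t)\le t^2$ and $|H'(t)|\le2|t|$, Cauchy–Schwarz bounds the remaining terms by
$$
C\Big(\sum_{i\ne j}t_{ij}^2\Big)^{1/2}\|\Delta\|^2=o(1)\|\Delta\|^2 .
$$

Altogether, $\ddot{\mathcal E}\ge\kappa\|\Delta\|^2$ for large $d$. Since $\xi$ is critical and $\mathcal E(\theta)\le\mathcal E(\xi)$, we conclude that $\Delta=0$. ∎

## D Proof of Theorem 4

### D.1 Lower bounds

These bounds will be uniform in the width. Append to both networks the same $n-d$ orthonormal neurons, perpendicular to the rows of $V$ and with output weight 1. This preserves the loss, the parity and the hypothesis on $V$. We may thus assume $n=d$.

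Write a path as $W=W'V$, so that $W'$ runs from $I$ to $P_\sigma$. Let $u_i$, $a_i$, $T_m$ and $F$ refer to $(W',\alpha)$ with the target $I_d$, and put $\ell_i=|V^\top u_i|$. The residual tensor of order $2m$ in the actual problem is $(V^\top)^{\otimes2m}T_m'$, where $T_m'$ is $T_m$ with $a_i$ replaced by $a_i\ell_i^{1-2m}$. The actual loss therefore satisfies
$$
4\pi\mathcal L\ge\sum_m\kappa_m(1-\rho)^{2m}\|T_m'\|^2.\tag{10}
$$

If $\sigma$ is odd, then $W'$ is singular at some time. Lemma 4 and (10) give $4\pi\mathcal L\ge H(1-\rho)$ there, and this tends to $\kappa$ as $\rho\to0$.

If $\sigma$ is even and not the identity, Proposition 3 provides a first time at which $F=2b$. At that time $(W',\alpha)$ lies in the closure of $\mathcal C_I$ and $0.44\le a_i\le1.56$. Lemma 1(b) gives $\sum_i|u_i-e_i|^2\le C$.

Since $VV^\top-I$ has zero diagonal, $|\ell_i^2-1|\le2\rho|u_i-e_i|$. Fix $M$. For $m\le M$, passing from $T_m$ to $T_m'$ thus changes the vector of masses by $O_M(\rho)$ in Euclidean norm. The terms of (3) are nonnegative and total at most $2b/\kappa_m$, so
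$$
\|T_m'\|^2\ge\|T_m\|^2-O_M(\rho).
$$
For the tail, $D_m\le(m-1)D_2$ and (3) give $\|T_m\|^2\le m\|T_2\|^2\le Cm$ for $m\ge2$. By (10),
$$
4\pi\mathcal L\ge2b-C\sum_{m>M}m\kappa_m-O_M(\rho).
$$
Choose $M$ large and then $\rho$ small.

### D.2 Upper bounds

By invariance under row permutations, it suffices to treat a 3-cycle or a transposition. Relabel so that it is supported on $\{1,2,3\}$. Let $V_0$ consist of the first three rows of $V$, and put $y=V_0x$.

Take the corresponding path of frames $(Q,\gamma)$ from Appendix B.3, in dimension three and without the correction $\Theta$. Let $\mu$, $\lambda$ and $F$ be its quantities in (2). Thus $F\le2b$ for a 3-cycle and $F\le\kappa$ for a transposition.

Give the first three students the rows of $QV_0$ and the output weights $\gamma$. Their residual against the first three targets is
$$
\frac\mu{\sqrt{2\pi}}+\frac\zeta2+R(y),\qquad\zeta=\langle\lambda,y\rangle,
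$$
where $\frac12\mathbb ER^2=F/4\pi$ when $y$ is standard Gaussian. The functions $R$ are uniformly Lipschitz and bounded at the origin. The covariance of $y$ is within $\rho$ of $I_3$, so
$$
\tfrac12\mathbb ER(y)^2\le F/4\pi+O(\rho).
$$

Put $d'=d-3$. For $j>3$, take $w_j=v_j-V_0^\top\lambda/d'$ and $\alpha_j=1-\mu/d'$. These corrections vanish at both ends of the path. With $x_j=\langle v_j,x\rangle$, the residual of these neurons is
$$
-\frac\mu{d'}\sum_{j>3}\varphi(x_j)-\frac\zeta{d'}\sum_{j>3}\mathbb 1[x_j>0]+o(1)\quad\text{in }L^2.
$$
Indeed, linearizing $\varphi(x_j-\zeta/d')$ incurs an error of at most $(|\zeta|/d')\,\mathbb 1[|x_j|\le|\zeta|/d']$, whose $L^2$ norm is $o(1/d')$.

For $f\in L^2$, the Hermite expansion gives $|\mathrm{Cov}(f(x_j),f(x_l))|\le|\langle v_j,v_l\rangle|\operatorname{Var}f$. Moreover,
$$
\sum_{j,l}|\langle v_j,v_l\rangle|\le d\,\|VV^\top\|\le2d^{3/2}.
$$
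The two averages above therefore converge in $L^2$ to $1/\sqrt{2\pi}$ and $\frac12$. The second is bounded, so it also converges in $L^4$, and its product with $\zeta$ converges in $L^2$.

The total residual is thus $R(y)+o(1)$ in $L^2$, uniformly in $V$ and along the path. Hence $\mathcal L\le F/4\pi+O(\rho)+o(1)$, which proves the upper bounds. ∎
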